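# Split Feasibility with Many Low-Dimensional Sets: Few Calls per Set, but Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study consistent split feasibility problems with $s$ output sets $\{q_i\le 0\}\subset\mathbb R^{d_i}$. The domain and the matrices are known, and each image of the domain lies in the unit ball. The functions $q_i$ are convex and 1-Lipschitz, and are accessible only through calls that return a value and a subgradient. Put $D_i=\min\{d_i,\varepsilon^{-2}\}$ and $D=\max_iD_i$. We give a deterministic method that reaches accuracy $\varepsilon$ in $\tilde O(\sqrt D/\varepsilon)$ parallel iterations and calls each set $i$ only $\tilde O(D_i)$ times, where $\tilde O$ hides logarithms of $s$ and $1/\varepsilon$. The call bound is optimal up to these factors. We prove that the iteration bound is too, even for randomized methods, when the sets have a common dimension of order at least $\ln(1/\varepsilon)$ and $s$ is of order at least $(\varepsilon\sqrt D)^{-3}$. Only calls are counted, not arithmetic.

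**MSC:** 90C25; 90C60; 65K05

**Keywords:** split feasibility problem; multiple output sets; half-space relaxation; simultaneous method; oracle complexity

## 1. Introduction

Let $C\subset\mathbb R^N$ and $Q_i\subset\mathbb R^{d_i}$ be closed convex sets and let $A_i$ be $d_i\times N$ matrices. The task is to find

$$x^*\in C\quad\text{with}\quad A_ix^*\in Q_i,\qquad i=1,\dots,s. \tag{1.1}$$

For $s=1$ this is the split feasibility problem of Censor and Elfving [1]. Versions with many sets were introduced in [6, 7].

Byrne [2] solved the case $s=1$ by the CQ algorithm. For a level set $Q_i=\{q_i\le0\}$, Yang [3] replaced the projection onto $Q_i$ by the projection onto the half-space

$$Q_{i,t}=\{y: q_i(A_ix_t)+\langle\xi,y-A_ix_t\rangle\le0\},\qquad \xi\in\partial q_i(A_ix_t). \tag{1.2}$$

López et al. [4] gave a stepsize that needs no matrix norm. Saelii, Kesornprom and Cholamjiak [5] proposed taking two steps per iteration with only one projection onto the relaxation of $C$. With many sets, the usual scheme is the simultaneous iteration

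$$x_{t+1}=P_C\Big(x_t-\beta_t\sum_{i=1}^sA_i^T(I-P_{Q_{i,t}})A_ix_t\Big); \tag{1.3}$$

see [6, 7], and [8] for a recent relative.

These methods try to economize on two things: the number of iterations, and the number of times that each set is accessed. We ask how small each can be made.

For one Lipschitz function on a $d$-dimensional ball, the answer is $\min\{d,\varepsilon^{-2}\}$ calls, up to a logarithm [9]. Other geometries for one function are treated in [10]. For a sum of functions of $d_i$ variables each, Dong, Jiang, Lee, Padmanabhan and Ye [11] obtained a *total* of $\tilde O(\sum_id_i)$ calls, made one at a time. A weighted total appears in [12]. These totals do not show that every set can be limited to its own share. They also leave open whether the calls can be arranged in about $\max_id_i$ parallel iterations. The parallel lower bounds of [13, 14] use a single function whose dimension exceeds the number of iterations, so they do not decide this.

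In this paper we answer both questions under conditions (H1)–(H3) of Section 3, which fix the normalization and the notation $D_i$, $D$ of the abstract.

* Each set can be limited to $\tilde O(D_i)$ calls, about what it needs when it is alone. The same method takes $\tilde O(\sqrt D/\varepsilon)$ iterations (Theorem 3.2).
* For small $\varepsilon$, large $s$ and a common dimension at least a constant times $\ln\min\{s,1/\varepsilon\}$, every randomized method needs $\Omega(\min\{\sqrt D/\varepsilon,\ Ds^{1/3}\})$ iterations in the worst case (Theorem 4.2).
* Even with exact projections onto sets of dimension $O(\ln(1/\varepsilon))$, almost $1/\varepsilon$ iterations can be necessary when $s=\lfloor\varepsilon^{-3}\rfloor$ (Corollary 4.3).

In the last setting, a method that calls every set in every iteration, as (1.3) does, needs almost $1/\varepsilon$ projections per set. Ours needs $O(\ln^3(1/\varepsilon))$.

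Several tools come from earlier work. Cutting exponentially tilted measures at their centroids follows [11] and uses the entropic barrier of [15]. Raising the weights of violated constraints goes back to Clarkson [16]. The lower bound combines pointer chasing [17], polynomial designs [18], coset codes [19] and the oracle emulation of [20].

We do not use the convergence theorem of [5], which needs a further restriction on its parameters. For $A=1$, $C=\mathbb R$, $q(y)=y$, $\rho_k=3/2$, $t_k=1$ and $x_0>0$, its algorithm gives $x_{k+1}=5x_k/2$.

## 2. Preliminaries

Norms are Euclidean, and $B(z,r)$ is a closed ball. For $k\ge1$, let $\gamma_k$ be the normal law on $\mathbb R^n$ with mean $0$ and covariance $I/k$.

**Definition 2.1.** For a closed convex set $V\subset\mathbb R^n$ with nonempty interior, put

$$\phi_V(\theta)=\ln\int_Ve^{\langle\theta,y\rangle}\,d\gamma_k(y),\qquad \psi_V(y)=\sup_\theta\{\langle\theta,y\rangle-\phi_V(\theta)\}.$$

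Let $\nu_\theta$ be the probability measure on $V$ proportional to $e^{\langle\theta,y\rangle}d\gamma_k$. The function $\phi_V$ is smooth and convex. Its gradient and Hessian at $\theta$ are the centroid and the covariance of $\nu_\theta$.

The map $\nabla\phi_V$ is a diffeomorphism onto $\operatorname{int}V$, with inverse $\nabla\psi_V$ [21, Chapter 3]. Outside $\operatorname{int}V$ we have $\psi_V=+\infty$, as one sees by sending $\theta$ to infinity along the normal of a separating hyperplane. Also $\psi_V\ge-\phi_V(0)\ge0$.

**Lemma 2.2** ([22, 23]). *(i) For a probability measure with a log-concave density, every closed half-space containing the centroid has measure at least $1/e$.*

*(ii) If the density is $e^{-k\|y\|^2/2}$ times a log-concave function, then the covariance is at most $I/k$.*

**Lemma 2.3.** *Let $m=\nabla\phi_V(\theta)$, $0<\|a\|\le1$ and $\delta\ge0$. If $V'\subset V\cap\{y:\langle a,y-m\rangle\le-\delta\}$ is closed and convex with nonempty interior, then*

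$$\phi_{V'}(\theta)\le\phi_V(\theta)-\frac{1+\delta\sqrt k}{5}.$$

*Proof.* We have $\phi_{V'}(\theta)-\phi_V(\theta)=\ln\nu_\theta(V')$. By Lemma 2.2(i), this is at most $\ln(1-1/e)<-2/5$. By Markov's inequality and Lemma 2.2(ii), for $\tau\ge0$,

$$\ln\nu_\theta(V')\le-\tau\delta+\phi_V(\theta-\tau a)-\phi_V(\theta)+\tau\langle a,m\rangle\le-\tau\delta+\frac{\tau^2}{2k}.$$

Take $\tau=k\delta$, and use $\max\{2/5,r^2/2\}\ge(1+r)/5$ with $r=\delta\sqrt k$. ■

**Lemma 2.4.** *Let $0<\varepsilon\le1$, $T\ge1$, $\|z\|^2\le2$ and*

$$k\ge\min\{n\ln(3/\varepsilon),\ 4\varepsilon^{-2}\ln(4T)\}.$$

*Let $V\subset\mathbb R^n$ be an intersection of at most $T$ closed half-spaces, each containing $B(z,\varepsilon/\sqrt2)$. Then $\phi_V(\theta)\ge\langle\theta,z\rangle-2k$ for all $\theta$. Equivalently, $\psi_V(z)\le2k$.*

*Proof.* Let $a_j$ be the unit normals, and put $r=\varepsilon/\sqrt2$ and $S=\{y:|\langle a_j,y\rangle|\le r\text{ for all }j\}$. Then $z+S\subset V$ and $S=-S$. Hence

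$$e^{\phi_V(\theta)}\ge e^{\langle\theta,z\rangle-k\|z\|^2/2}\int_S\cosh\langle\theta-kz,y\rangle\,d\gamma_k(y)\ge e^{\langle\theta,z\rangle-k}\gamma_k(S).$$

It remains to show that $\gamma_k(S)\ge e^{-k}$.

If $k\ge4\varepsilon^{-2}\ln(4T)$, the union bound gives $\gamma_k(S)\ge1-2Te^{-kr^2/2}\ge1/2\ge e^{-k}$.

Otherwise $k\ge n\ln(3/\varepsilon)\ge n$, and $S$ contains the cube $[-r/\sqrt k,r/\sqrt k]^n$. A standard normal variable lies in $[-r,r]$ with probability at least $\varepsilon/3$. So $\gamma_k(S)\ge(\varepsilon/3)^n\ge e^{-k}$. ■

## 3. A Block-Iterative Relaxed Algorithm and Its Convergence

We work under three conditions.

**(H1)** The set $C$ is compact and convex, and $\|A_ix\|\le1$ for all $x\in C$ and all $i$. The method knows $C$ and the $A_i$.

**(H2)** $Q_i=\{y:q_i(y)\le0\}$, where $q_i:\mathbb R^{d_i}\to\mathbb R$ is convex and 1-Lipschitz. A *call* to set $i$ at $y$ returns $q_i(y)$ and some $\xi\in\partial q_i(y)$. The method has no other access to $q_i$.

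**(H3)** Problem (1.1) has a solution.

Other radii and Lipschitz constants are handled by scaling. If $q_i=\operatorname{dist}(\cdot,Q_i)$, a call can be answered with one projection.

An *$\varepsilon$-solution* is a point $x\in C$ with $q_i(A_ix)\le\varepsilon$ for all $i$. In one *iteration*, a method makes at most one call to each set, at arbitrary points chosen from the answers of earlier iterations. All other computation is free. We write $D_i=\min\{d_i,\varepsilon^{-2}\}$ and $D=\max_iD_i$.

Given $0<\varepsilon\le1$ and a positive integer $T$, put

$$k_i=\min\{(d_i+1)\ln(3/\varepsilon),\ 4\varepsilon^{-2}\ln(4T)\},\qquad \kappa=\sum_ik_i,$$

$$\pi_i=\frac1{2s}+\frac{k_i}{2\kappa},\qquad \eta_i=\frac{k_i}{\varepsilon T}.$$

For each set the method keeps two polyhedra. The first, $V_i\subset\mathbb R^{d_i}$, is an outer approximation of $Q_i$ built from shifted half-spaces (1.2). The second, $W_i\subset\mathbb R^{d_i+1}$, contains the coefficient vectors of all affine minorants of $q_i$, and decides whether a call is needed. For both, Definition 2.1 is used with $k=k_i$. We write $\hat y=(y,1)$.

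**Algorithm 3.1.**

**Step 0.** Set $V_i=\mathbb R^{d_i}$, $W_i=\mathbb R^{d_i+1}$, $\zeta_i=0$ and $w_i=\pi_i/k_i$ for all $i$. Set $t=1$.

**Step 1.** Find

$$x_t\in\operatorname*{argmin}_{x\in C}\sum_iw_i\psi_{V_i}(A_ix),$$

and put $y_i=A_ix_t$.

**Step 2.** For every $i$, replace $\zeta_i$ by $\zeta_i+\eta_i\hat y_i$, and compute $p_i=\nabla\phi_{W_i}(\zeta_i)$.

**Step 3.** For every $i$ with $\langle p_i,\hat y_i\rangle>2\varepsilon$, call set $i$ at $y_i$, obtaining $q_i(y_i)$ and $\xi_i$. Update

$$W_i\leftarrow W_i\cap\{p:\langle p,\hat y_i\rangle\le\max\{q_i(y_i),0\}+\varepsilon\}. \tag{3.1}$$

If $\delta_i:=q_i(y_i)-\varepsilon\ge0$, put $g_i=(1+\delta_i\sqrt{k_i})/5$ and also update

$$V_i\leftarrow V_i\cap\{y:q_i(y_i)+\langle\xi_i,y-y_i\rangle\le\varepsilon\},\qquad w_i\leftarrow w_i\Big(1+\frac{g_i}{4k_i}\Big). \tag{3.2}$$

**Step 4.** If $t=T$, return $\bar x=\frac1T\sum_{t=1}^Tx_t$. Otherwise increase $t$ by one and go to Step 1.

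**Theorem 3.2.** *Assume (H1)–(H3), and let*

$$T\ge20\,\varepsilon^{-1}\sqrt{k_i}\,\log_2(4s)\qquad\text{for all }i. \tag{3.3}$$

*Then Algorithm 3.1 is well defined and returns a $5\varepsilon$-solution. It calls set $i$ at most $34k_i\log_2(4s)$ times, and makes at most $68\kappa$ calls in total.*

*For the least $T$ satisfying (3.3), and $\Lambda=\ln(3\varepsilon^{-1}\log_2(4s))$, we have*

$$k_i=O(D_i\Lambda),\qquad T=O\big(\varepsilon^{-1}\sqrt{D\Lambda}\,\log_2(4s)\big),$$

*with absolute constants.*

*Proof.* Let $x^*$ solve (1.1) and put $z_i=A_ix^*$. Each half-space in (3.2) contains $B(z_i,\varepsilon)$. Lemma 2.4 therefore gives, at all times,

$$\psi_{V_i}(z_i)\le2k_i. \tag{3.4}$$

Each half-space in (3.1) contains $B(0,\varepsilon/\sqrt2)$, because $\|\hat y_i\|\le\sqrt2$. So all the polyhedra have nonempty interior.

By (3.4), compactness and lower semicontinuity, the minimum in Step 1 is finite and attained. Hence $y_i\in\operatorname{int}V_i$. With $\theta_i=\nabla\psi_{V_i}(y_i)$, we have $y_i=\nabla\phi_{V_i}(\theta_i)$ and

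$$\sum_iw_i\langle\theta_i,A_ix-y_i\rangle\ge0\qquad\text{for all }x\in C. \tag{3.5}$$

We say that a call is *rejected* if (3.2) is executed, and *accepted* otherwise. In an iteration without a rejected call to set $i$, put $g_i=\delta_i=0$. At a rejected call, $\xi_i\ne0$ because $q_i(y_i)>q_i(z_i)$. Moreover $\delta_i\le\|y_i-z_i\|\le2$, so $g_i\le4k_i$.

We first bound the rejected calls. Consider

$$\Phi=\min_{x\in C}\sum_iw_i\big(\psi_{V_i}(A_ix)-4k_i\big),$$

and use primes for the values after an iteration. By Lemma 2.3, $\phi_{V_i'}(\theta_i)\le\phi_{V_i}(\theta_i)-g_i$. Thus, for $x\in C$,

$$\psi_{V_i'}(A_ix)\ge\langle\theta_i,A_ix\rangle-\phi_{V_i'}(\theta_i)\ge\psi_{V_i}(y_i)+\langle\theta_i,A_ix-y_i\rangle+g_i.$$

Since $\psi_{V_i'}\ge0$ and $4k_i(w_i'-w_i)=w_ig_i$, it follows that

$$\begin{aligned}w_i'\big(\psi_{V_i'}(A_ix)-4k_i\big)&\ge w_i\big(\psi_{V_i'}(A_ix)-4k_i-g_i\big)\\&\ge w_i\big(\psi_{V_i}(y_i)-4k_i\big)+w_i\langle\theta_i,A_ix-y_i\rangle.\end{aligned}$$

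Summing over $i$ and using (3.5), we obtain $\Phi'\ge\Phi$.

Initially $\Phi\ge-4\sum_i\pi_i=-4$. By (3.4), $\Phi\le-2\sum_ik_iw_i$ at all times. Hence $\sum_ik_iw_i\le2$.

Let $G_i$ and $\Delta_i$ be the sums of $g_i$ and $\delta_i$ over all iterations. Since $1+r\ge2^r$ on $[0,1]$, the weight update gives

$$\sum_i\pi_i\,2^{G_i/(4k_i)}\le2.$$

Use $\pi_i\ge1/(2s)$ for a single term. For the whole sum, use $\pi_i\ge k_i/(2\kappa)$ and Jensen's inequality. We get

$$G_i\le4k_i\log_2(4s),\qquad\sum_iG_i\le8\kappa. \tag{3.6}$$

Set $i$ has at most $5G_i$ rejected calls. By (3.3) and (3.6),

$$\Delta_i\le\frac{5G_i}{\sqrt{k_i}}\le\varepsilon T,\qquad\eta_i\le\frac{\sqrt{k_i}}{40}. \tag{3.7}$$

Next we treat the accepted and the omitted calls. Fix $i$ and drop it from the notation. We follow $\phi_W(\zeta)$, which starts at $0$. In one iteration $\zeta'=\zeta+\eta\hat y$ and $p=\nabla\phi_W(\zeta')$, so convexity gives

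$$\phi_W(\zeta')\le\phi_W(\zeta)+\eta\langle p,\hat y\rangle. \tag{3.8}$$

There are three cases.

*No call.* By (3.8), $\phi_{W'}(\zeta')\le\phi_W(\zeta)+2\eta\varepsilon$.

*Rejected call.* Every $p'\in W'$ satisfies $\langle p',\hat y\rangle\le2\varepsilon+\delta$. From Definition 2.1,

$$\phi_{W'}(\zeta')\le\phi_W(\zeta)+2\eta\varepsilon+\eta\delta.$$

*Accepted call.* Every $p'\in W'$ satisfies $\langle p',\hat y\rangle\le2\varepsilon$. Apply Lemma 2.3 with normal $\hat y/\sqrt2$ and depth $\beta=(\langle p,\hat y\rangle-2\varepsilon)/\sqrt2>0$. Together with (3.8) and (3.7), it gives

$$\phi_{W'}(\zeta')\le\phi_W(\zeta)+2\eta\varepsilon+\sqrt2\,\eta\beta-\frac{1+\beta\sqrt k}{5}\le\phi_W(\zeta)+2\eta\varepsilon-\frac15.$$

Let $a$ be the number of accepted calls and put $\bar y=A\bar x$. At the end $\zeta=(k/\varepsilon)(\bar y,1)$. Adding up the three cases, we obtain

$$\phi_W(\zeta)\le2k+\eta\Delta-a/5. \tag{3.9}$$

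Lemma 2.4 with $z=0$ gives $\phi_W(\zeta)\ge-2k$. So $a\le20k+5\eta\Delta\le20k+G$, by (3.7). Set $i$ is therefore called at most $20k_i+6G_i$ times, and both call bounds follow from (3.6).

It remains to check the accuracy. Suppose $q(\bar y)>0$, take $\xi\in\partial q(\bar y)$, and put

$$p^*=(\xi,b),\qquad b=q(\bar y)-\langle\xi,\bar y\rangle.$$

Then $-1\le b\le q(0)\le\|Ax^*\|\le1$, so $\|p^*\|^2\le2$. Also $\langle p^*,\hat y\rangle\le q(y)$ for every $y$. Hence each half-space in (3.1) contains $B(p^*,\varepsilon/\sqrt2)$. By Lemma 2.4, (3.9) and (3.7),

$$\frac k\varepsilon\,q(\bar y)-2k\le\phi_W(\zeta)\le2k+\eta\Delta\le3k.$$

Thus $q(\bar y)\le5\varepsilon$.

Finally, $k_i\le16T/\varepsilon^2$, so (3.3) holds whenever $T\ge(80\varepsilon^{-2}\log_2(4s))^2$. The least admissible $T$ thus has $\ln(4T)=O(\Lambda)$, which gives $k_i=O(D_i\Lambda)$. The bound on $T$ follows because $T-1$ violates (3.3) and $k_i$ is nondecreasing in $T$. ■

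**Remark 3.3.** In the setting of [3, 5], the domain is also a level set $\{c\le0\}\subset\mathbb R^N$, and $Q=\{q\le0\}\subset\mathbb R^M$. Suppose that $c$ and $q$ are Lipschitz and that a ball containing a solution is known. After scaling, take this ball as $C$, with $s=2$, $A_1=I$ and $A_2=A$. Then $c$ is called $O(N\ln(3/\varepsilon))$ times and $q$ is called $O(M\ln(3/\varepsilon))$ times, however different $N$ and $M$ are.

## 4. Worst-Case Examples

The first example is classical [9, 20]. It shows that the call bound is optimal up to logarithms, and it introduces an emulation that we need again.

**Example 4.1.** Let $\varepsilon\le1/2$, let $C$ be a product of unit balls, and let $A_i$ be the projection onto the $i$th factor. With $m_i=\min\{d_i,\lfloor1/(4\varepsilon^2)\rfloor\}$ and independent random signs $\sigma_{ij}$, put

$$q_i(y)=\max_{j\le m_i}\big(m_i^{-1/2}-\sigma_{ij}y_j\big).$$

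An $\varepsilon$-solution determines all the signs.

To answer a call, sort the possible affine pieces, with both signs, by decreasing value at the given point. Go down this list, *probing* (revealing) each sign that is needed and not yet known. Return the first piece that occurs in $q_i$.

Each probe ends the call with probability $1/2$. A method that succeeds with probability at least $2/3$ must have all $m_i$ signs probed with probability at least $1/3$. So it makes at least $m_i/6=\Omega(D_i)$ calls to set $i$ in expectation, for every $i$.

This example can be solved in $\tilde O(D)$ iterations, since its sets do not interact. The next result shows how much interaction can cost.

**Theorem 4.2.** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon\le1/c_0$, $s\ge c_0$ and $d\ge c_0\ln\min\{s,1/\varepsilon\}$, and put $D=\min\{d,\varepsilon^{-2}\}$. There are $C$ and $A_1,\dots,A_s$ with all $d_i=d$, and random functions $q_1,\dots,q_s$ with a subgradient oracle, such that (H1)–(H3) always hold and every randomized method that makes at most*

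$$\frac1{c_0}\min\Big\{\frac{\sqrt D}{\varepsilon},\ Ds^{1/3}\Big\} \tag{4.1}$$

*iterations returns an $\varepsilon$-solution with probability less than $1/100$.*

*Proof.* The sets will form $L$ layers. A hidden path selects a few sets in each layer, and one of these must be called about $D$ times to learn how the path continues.

*Parameters.* Let $m$ be the largest multiple of $320$ with $2m+1\le d$ and $m\le(200\varepsilon)^{-2}$. Put

$$L=\Big\lfloor\min\Big\{\frac1{200\varepsilon\sqrt m},\ \Big(\frac s{600^2}\Big)^{1/3}\Big\}\Big\rfloor,$$

and choose a prime $n$ with $300L\le n\le600L$. For large $c_0$, the integer $m$ is at least an absolute positive multiple of $D$, and $L\ge1$. Since $n\le600\min\{s,1/\varepsilon\}$, we may also assume that

$$m\ge2560\ln n \tag{4.2}$$

and that (4.1) is at most $Lm/320$.

We use $Ln^2\le s$ sets in $\mathbb R^{2m+1}$. Any further coordinates are ignored, and any further functions are identically zero. The sets are indexed by

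$$b=(\ell,\alpha,\beta)\in\{1,\dots,L\}\times\mathbb F_n\times\mathbb F_n,$$

and $\ell$ is the *layer* of $b$.

Let $U$ be the set of the $n^4$ polynomials over $\mathbb F_n$ of degree at most three. We call them *states*. A state $u$ *passes through* $b$ if $u(\alpha)=\beta$. Distinct states agree at no more than three values of $\alpha$.

*A code.* We need classes $\mathcal C_u\subset\{\pm1\}^m$, $u\in U$, with two properties:

(a) words from different classes differ in at least $m/10$ positions;

(b) any $m/40$ coordinates of a uniformly random word of $\mathcal C_u$ are independent fair signs.

Take independent, uniformly random $m\times(m/4)$ matrices $M_1,M_2$ over $\mathbb F_2$, and let $h_2$ be the binary entropy. The probability that $M_1v_1+M_2v_2$ has weight below $m/10$ for some $(v_1,v_2)\ne0$ is at most $2^{(h_2(1/10)-1/2)m}\le2^{-0.03m}$. The probability that some $m/40$ rows of $M_1$ are linearly dependent is at most $2^{(h_2(1/40)-1/4)m}\le2^{-0.08m}$.

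Fix matrices for which neither happens. By (4.2), we can assign to the states distinct cosets $M_2v_2+\operatorname{range}M_1$. Written with signs, these cosets satisfy (a) and (b). Fix one word $\varphi(u)\in\mathcal C_u$ for each $u$, and define

$$e(u,\omega)=\frac12\Big(1,\frac{\varphi(u)}{\sqrt m},\frac\omega{\sqrt m}\Big),\qquad\omega\in\{\pm1\}^m.$$

These vectors lie in the unit ball.

*The known data.* A *trajectory* consists of states $u_0=0,u_1,\dots,u_L$, together with a word $\omega_b\in\mathcal C_{u_\ell}$ for every $b$ in layer $\ell$ through which $u_{\ell-1}$ passes. It defines a point $x=(x_b)$, with $x_b=e(u_{\ell-1},\omega_b)$ for these $b$ and $x_b=0$ for all other $b$. Let $C$ be the convex hull of these points, and let $A_bx=x_b$. Then (H1) holds.

*The hidden data.* Choose all values of maps $f_1,\dots,f_L:U\to U$ independently and uniformly. Then, for every $b$ in layer $\ell$ and every $u$ passing through $b$, independently choose a uniform word $\omega^{b,u}\in\mathcal C_{f_\ell(u)}$.

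For $y=(\mu,h,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, $j\le m$ and $\sigma=\pm1$, put

$$\lambda_{u,j,\sigma}(y)=\frac\mu{2\sqrt m}-\frac{\sigma v_j}2-\frac5{\sqrt m}\Big(\mu-\frac{\langle\varphi(u),h\rangle}{\sqrt m}\Big).$$

This linear form has squared norm $1/4+45.25/m\le1$. By (a),

$$2\sqrt m\,\lambda_{u,j,\sigma}\big(e(u',\omega)\big)\ \begin{cases}=\mathbf 1[\omega_j\ne\sigma],&u'=u,\\ \in[-10,0],&u'\ne u.\end{cases} \tag{4.3}$$

Define

$$q_b=\max\big\{\lambda_{u,j,\sigma}:\ u\text{ passes through }b,\ j\le m,\ \sigma=\omega^{b,u}_j\big\}.$$

Then (H2) holds. Put $u_0^*=0$ and $u_\ell^*=f_\ell(u_{\ell-1}^*)$. By (4.3) and $q_b(0)=0$, the trajectory with states $u^*_\ell$ and words $\omega^{b,u_{\ell-1}^*}$ gives a solution. So (H3) holds.

*An $\varepsilon$-solution determines $u_L^*$.* Fix, for each $x\in C$, a representation of $x$ as the mean point of a random trajectory. This choice does not involve the hidden data. Let $x$ be an $\varepsilon$-solution, and with respect to its representation put

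$$\rho_\ell=\Pr(u_\ell\ne u_\ell^*),\qquad\tau_\ell=\Pr(u_{\ell-1}=u_{\ell-1}^*,\ u_\ell\ne u_\ell^*).$$

Take $b=(\ell,\alpha,u_{\ell-1}^*(\alpha))$. The $m$ pieces of $q_b$ belonging to $u_{\ell-1}^*$ are all at most $\varepsilon$ at $x_b$. Averaging them and using (4.3) and (a), we get

$$2\varepsilon\sqrt m\ge\frac{\tau_\ell}{10}-10\Pr\big(u_{\ell-1}\ne u_{\ell-1}^*,\ u_{\ell-1}(\alpha)=u_{\ell-1}^*(\alpha)\big).$$

The average of the last probability over $\alpha\in\mathbb F_n$ is at most $3\rho_{\ell-1}/n$. Therefore

$$\rho_\ell\le\rho_{\ell-1}+\tau_\ell\le\Big(1+\frac{300}n\Big)\rho_{\ell-1}+20\varepsilon\sqrt m\le\Big(1+\frac1L\Big)\rho_{\ell-1}+\frac1{10L}.$$

Since $\rho_0=0$, we obtain $\rho_L\le(e-1)/10<1/2$. Thus $u_L^*$ is the most probable final state in the representation of $x$.

*The state $u_L^*$ cannot be guessed in $Lm/320$ iterations.* By conditioning on its random choices, we may assume that the method is deterministic. We answer a call to $b$ as in Example 4.1. Sort the forms $\lambda_{u,j,\sigma}$, for all $u$ passing through $b$ and all $j,\sigma$, by decreasing value, with a fixed rule for ties. Go down the list, probing $\omega_j^{b,u}$ if it is unknown, and return the first form that is a piece of $q_b$. The answer depends only on $q_b$ and the point of the call.

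Divide the iterations into $L$ *epochs* of length $m/320$. We disclose two further kinds of information, which can only help the method:

* as soon as $m/40$ signs of a word have been probed, the whole word is *opened*;
* at the end of epoch $\ell$, the state $u_\ell^*$ is disclosed.

The *history* consists of all probes and disclosures. By (b), given the history and the maps $f_\ell$, each new probe is a fair sign.

Given the maps, the probability of a history is a product of factors, one for each word and one for each disclosed state. The factor of an unopened word with $r$ probes is $2^{-r}$, whatever its class. This proves the following statement.

(∗) If no word $\omega^{b,u}$ with $b$ in layer $\ell$ has been opened, and $f_\ell(u)$ has not been disclosed, then $f_\ell(u)$ is uniform on $U$ given the history.

Let $E_\ell$ be the event that, in epoch $\ell$, the calls to some set cause at least $m/80$ probes. Each probe ends its call with probability $1/2$, and each set receives at most $m/320$ calls in the epoch. By Hoeffding's inequality and a union bound over the sets, $\Pr(E_\ell)\le Ln^2e^{-m/640}$. By (4.2),

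$$\sum_{\ell=1}^L\Pr(E_\ell)\le L^2/n^2. \tag{4.4}$$

Call a word *warm* if at least $m/80$ of its signs have been probed. Let $F_\ell$ be the event that, at the start of epoch $\ell$, some word $\omega^{b,u_{\ell-1}^*}$ with $b$ in layer $\ell$ is warm. The event $F_1$ is impossible.

Condition on a history up to the moment just before $u_\ell^*$ is disclosed, in which none of $F_1,E_1,\dots,F_\ell,E_\ell$ has occurred. Each word $\omega^{b,u_{\ell-1}^*}$ in layer $\ell$ has fewer than $m/80+m/80$ probes, so it is unopened. By (∗), $u_\ell^*$ is uniform on $U$.

Each set has had fewer than $\ell m/80$ probes, so it has fewer than $L$ warm words. For $\ell<L$, at most $Ln^2$ of the $n^4$ states therefore have a warm word in layer $\ell+1$. So $F_{\ell+1}$ has conditional probability at most $L/n^2$. For $\ell=L$, any guess of $u_L^*$ is correct with conditional probability $n^{-4}$.

With (4.4), the probability of success is at most $2L^2/n^2+n^{-4}<1/100$. ■

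For $s\ge(\varepsilon\sqrt D)^{-3}$, the minimum in (4.1) is $\sqrt D/\varepsilon$, which matches Theorem 3.2 up to logarithms. An $\varepsilon$-minimizer of $\sum_i\max\{q_i(A_ix),0\}$ over $C$ is an $\varepsilon$-solution. So (4.1) also bounds the number of parallel iterations for decomposable minimization.

The obstruction is not caused by replacing the sets with half-spaces.

**Corollary 4.3.** *There is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$, the following holds. There are random instances satisfying (H1)–(H3), with $s=\lfloor\varepsilon^{-3}\rfloor$ and $d_i=O(\ln(1/\varepsilon))$, on which every randomized method that computes at most one exact projection onto each $Q_i$ per iteration needs at least*

$$\frac{c}{\varepsilon\ln^{5/2}(1/\varepsilon)}$$

*iterations to find, with probability at least $1/100$, a point $x\in C$ with $\operatorname{dist}(A_ix,Q_i)\le\varepsilon$ for all $i$.*

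*Proof.* Use Theorem 4.2 with $d=\lceil c_0\ln(1/\varepsilon)\rceil$. A point as in the statement is an $\varepsilon$-solution, and (4.1) has order $\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}$. So it suffices to compute an exact projection with $O(\ln^3(1/\varepsilon))$ calls. This can be done for all sets in parallel.

Each $Q_b$ is a cone defined by some of $J=2mn^3$ known linear forms. The projection of $y$ onto $Q_b$ equals its projection onto the common kernel of at most $d$ of these forms. It therefore lies in a known set $Y$ of at most $(J+1)^d$ points.

By the centerpoint theorem [24, Section 1.4], there is a point $v$ such that every closed half-space containing $v$ contains at least $|Y|/(d+1)$ points of $Y$. Call set $b$ at $v$.

* If $q_b(v)>0$ and the subgradient is $\xi$, delete all $y'\in Y$ with $\langle\xi,y'-v\rangle\ge0$. These points lie outside $Q_b$.
* Otherwise record $v\in Q_b$, and delete all $y'\in Y$ with $\langle v-y,y'-v\rangle\ge0$. Apart from $v$ itself, these points are strictly farther from $y$ than $v$.

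Repeating this empties $Y$ after $O(d^2\ln J)=O(\ln^3(1/\varepsilon))$ calls. The true projection can be deleted only when it is recorded. Hence it is the recorded point nearest to $y$. ■

On the same instances, Algorithm 3.1 with $q_i=\operatorname{dist}(\cdot,Q_i)$ and parameter $\varepsilon/5$ finds such a point with $O(\ln^3(1/\varepsilon))$ projections per set, in $\tilde O(1/\varepsilon)$ iterations.

## 5. Conclusions

Under (H1)–(H3), coupling a set to other sets raises the number of calls that it needs by only logarithmic factors. The number of parallel iterations behaves differently. For sets of a common dimension of order at least $\ln(1/\varepsilon)$, and $s\ge(\varepsilon\sqrt D)^{-3}$ large, it is $\sqrt D/\varepsilon$ up to logarithms. One method attains both bounds.

Two matters are not settled here. First, Algorithm 3.1 evaluates Gaussian integrals over polyhedra and solves a convex problem over $C$ exactly. We have proved no bound on its running time and have not tested it numerically. Second, when $s<(\varepsilon\sqrt D)^{-3}$, the optimal number of iterations remains open. In the range of Theorem 4.2, our results place it between $\Omega(Ds^{1/3})$ and $\tilde O(\min\{\sqrt D/\varepsilon,\ sD\})$. The bound $sD$ follows by omitting iterations without calls.
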